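# Counting the Strongest Consequences of a Few Rules under SE-Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slota and Leite proposed to represent a logic program by the minimal sets of SE-models of its individual rules. Applied to all rules that a program entails, this representation selects its strongest consequences, or *prime rules*. We ask how many prime rules a program with $k$ rules over $n$ atoms can have.

In classical logic, $k$ clauses have at most $2^k-1$ prime implicates, whatever the number of atoms. Under SE-models, no such bound exists even for two rules. Allowing disjunction and default negation in heads, we prove that for every fixed $k\ge2$ the maximum is $c_kn^{k-1}+O(n^{k-2})$, where
$$c_k=\max_{a\in\{1,\dots,k-1\}}\frac{2^{k-a}}{a^a(k-a)^{k-a}} .$$
This constant equals $(3/k)^k$ when $3$ divides $k$. We also find the exact leading constant when the given program has no negation in heads. Finally, all but at most $16^k$ prime rules have some atom in both their positive and their negative head.

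## 1 Motivation

This paper measures how far the rules written in a logic program can be from the strongest rules that follow from it. We determine the largest possible number of such consequences, asymptotically for every fixed number of rules, and we identify the syntactic feature that makes this number large.

Slota and Leite [1] argue that a program which is to be modified should be treated as a collection of sets of SE-models, one for each rule. They determine which sets are representable by a single rule and give each of them a unique *canonical rule*. They also introduce *strong minimal rule equivalence*, or SMR-equivalence, which compares the minimal members of two such collections. This view of programs was later used to define update operators [2].

SMR-equivalence is finer than strong equivalence [3], so adding an entailed rule may move a program to another SMR-class. Adding all entailed rules leads to a distinguished class, in which every dependency implicit in the program is explicit. How large must a program in that class be? Equivalently, how many minimal rule-representable supersets can an intersection of $k$ rule-representable sets have?

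The corresponding rules are the prime implicates, with respect to entailment, that Cabalar, Pearce and Valverde [4] generate in order to minimise programs. The classical counting problem is solved. Chandra and Markowsky [5] bounded the number of prime implicates of $k$ clauses by $2^k$. The exact maximum is $2^k-1$ [6], and Sloan, Szörényi and Turán [7] describe all formulae that attain it. For logic programs, extremal questions have been studied for the number of stable models [8], but we know of no bound on the number of prime implicates in terms of the number of rules.

The classical answer does not carry over. For $n\ge2$, take the program
$$p_1;\dots;p_n\leftarrow. \qquad\qquad \leftarrow p_1,\dots,p_n.$$
Classically, its two rules are its only prime implicates. Under SE-models it has a further strongest consequence for every $i$: the fact whose head contains both $p_j$ and ${\sim}p_j$ for all $j\ne i$. It was observed in [1] that such repetitions within a head cannot be removed. We show that they account for all of the dependence on $n$. More precisely, we:

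- prove that, for fixed $k\ge2$, the maximum number of prime rules of a program with $k$ rules is $c_kn^{k-1}+O(n^{k-2})$, with $c_k$ as in the abstract;
- determine the corresponding constant for programs without negation in heads, which is $(2/k)^k$ for even $k$ and is attained by positive programs;
- give bounds that match up to a factor $2^{O(k)}$ for all $k\ge2$ and $n\ge2(k-1)$;
- show that at most $16^k$ prime rules have disjoint positive and negative heads, and that a normal program has at most $32^k$ prime rules.

The constants come from a connection with graphs. Up to a lower-order term, prime rules arise from spanning trees of a graph whose vertices are rules and whose edges are atoms.

Section 2 fixes the terminology. Section 3 develops the bounds, and Sect. 4 discusses their consequences. The proofs are collected in Appendix A.

## 2 Preliminaries

Let $\mathcal L$ be a set of $n\ge1$ atoms. A *rule* $r$ is an expression
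$$H(r)^+;{\sim}H(r)^-\leftarrow B(r)^+,{\sim}B(r)^-.$$
Its four components are subsets of $\mathcal L$, called the positive head, negative head, positive body and negative body. Heads are read as disjunctions and bodies as conjunctions. A rule is *disjunctive* if $H(r)^-=\emptyset$. A disjunctive rule is *normal* if $|H(r)^+|\le1$, and *positive* if $B(r)^-=\emptyset$. Empty heads are allowed in all three classes. A *program* is a set of rules, and it belongs to one of these classes if all of its rules do.

**SE-Models.** An *SE-interpretation* is a pair $\langle I,J\rangle$ with $I\subseteq J\subseteq\mathcal L$. It is an *SE-model* of $r$ if $J$ classically satisfies $r$ and $I$ satisfies the reduct of $r$ relative to $J$ [9]. Otherwise it is a *countermodel*. We only need the following description, from [4] and [1, Sect. 3.2]. The pair $\langle I,J\rangle$ is a countermodel of $r$ exactly when both of these conditions hold:

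- (C1) $H(r)^-\cup B(r)^+\subseteq J$ and $B(r)^-\cap J=\emptyset$.
- (C2) Either $H(r)^+\cap J=\emptyset$, or both $B(r)^+\subseteq I$ and $H(r)^+\cap I=\emptyset$.

We write $\mathrm{mod}(r)$ and $\mathrm{cm}(r)$ for the sets of SE-models and countermodels of $r$. For a program $\mathcal P$, the set $\mathrm{mod}(\mathcal P)$ consists of the common SE-models of its rules, and $\mathrm{cm}(\mathcal P)$ is its complement. Rules or programs with the same SE-models are *strongly equivalent*. A rule $r$ is a *consequence* of $\mathcal P$ if $\mathrm{mod}(\mathcal P)\subseteq\mathrm{mod}(r)$. The set of all consequences of $\mathcal P$ is denoted by $\mathrm{Cn}(\mathcal P)$.

**Canonical Rules.** A rule is *fundamental* [4] if the sets $H(r)^+\cup H(r)^-$, $B(r)^+$ and $B(r)^-$ are pairwise disjoint. Let $\varepsilon$ be the tautology $p\leftarrow p$ for a fixed atom $p$. The *canonical* rules are $\varepsilon$ and the fundamental rules for which $H(r)^+=\emptyset$ implies $H(r)^-=\emptyset$.

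By [1, Sects. 3.1 and 3.2], each rule $r$ is strongly equivalent to a unique canonical rule $\mathrm{can}(r)$. Unless $\mathrm{can}(r)=\varepsilon$, its positive and negative heads are subsets of the corresponding heads of $r$.

Two programs are *SMR-equivalent* [1] if they yield the same inclusion-minimal members of the family $\{\mathrm{mod}(r)\mid r\in\mathcal P\cup\{\varepsilon\}\}$.

## 3 Prime Rules and Their Number

We first translate prime rules into boxes in a three-valued grid and show how little information is needed to reconstruct such a box. We then relate the dominant boxes to spanning trees, and construct programs that meet the resulting bound.

### 3.1 Prime Rules and Maximal Boxes

**Definition 1 (Prime Rule).** A canonical rule $r\neq\varepsilon$ is a *prime rule* of $\mathcal P$ if it is a consequence of $\mathcal P$ and no consequence $r'$ of $\mathcal P$ satisfies $\mathrm{mod}(r')\subsetneq\mathrm{mod}(r)$. The set of prime rules is denoted by $\mathrm{prime}(\mathcal P)$.

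Consequences range over all rules, even when $\mathcal P$ belongs to a restricted class. Since prime rules are canonical, strongly equivalent variants are counted only once. Their number answers the question from Sect. 1:

**Proposition 2.** *A program $\mathcal Q$ is SMR-equivalent to $\mathrm{Cn}(\mathcal P)$ if and only if $\mathcal Q\subseteq\mathrm{Cn}(\mathcal P)$ and every prime rule of $\mathcal P$ is strongly equivalent to a rule of $\mathcal Q$. Hence the least number of rules in such a program is $|\mathrm{prime}(\mathcal P)|$.*

*Proof.* See Appendix A. ∎

We identify $\langle I,J\rangle$ with the *point* $y\in\{0,1,2\}^{\mathcal L}$ that has value $2$ on $I$, value $1$ on $J\setminus I$ and value $0$ elsewhere. A *box* is a product $Q=\prod_{x\in\mathcal L}Q(x)$ in which every *side* $Q(x)$ is one of the integer intervals $\{0\}$, $\{1\}$, $\{2\}$, $[0,1]$, $[1,2]$, $[0,2]$.

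**Definition 3 (Here-Box and There-Box).** For a fundamental rule $r$, the *here-box* $\mathrm{hb}(r)$ and the *there-box* $\mathrm{tb}(r)$ are the products with the following sides.

| Position of $x$ in $r$ | Side of $\mathrm{hb}(r)$ | Side of $\mathrm{tb}(r)$ |
|---|---|---|
| positive head only | $[0,1]$ | $\{0\}$ |
| negative head only | $[1,2]$ | $[1,2]$ |
| both heads | $\{1\}$ | $\emptyset$ |
| positive body | $\{2\}$ | $[1,2]$ |
| negative body | $\{0\}$ | $\{0\}$ |
| absent | $[0,2]$ | $[0,2]$ |

The there-box is empty when the two heads intersect. The map $\mathrm{hb}$ is a bijection from fundamental rules to boxes, and we denote its inverse by $\rho$.

**Lemma 4 (Part 1 reformulates Theorem 4 in [4]).** *Let $r$ be a fundamental rule.*

1. *We have $\mathrm{cm}(r)=\mathrm{hb}(r)\cup\mathrm{tb}(r)$. Moreover, $\langle I,J\rangle\in\mathrm{tb}(r)$ if and only if $\langle J,J\rangle\in\mathrm{hb}(r)$.*
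2. *Every box contained in $\mathrm{cm}(r)$ is contained in $\mathrm{hb}(r)$ or in $\mathrm{tb}(r)$.*

*Proof.* See Appendix A. ∎

A *maximal box of $\mathcal P$* is a box that is inclusion-maximal among those contained in $\mathrm{cm}(\mathcal P)$. The two parts of the next lemma serve for upper and lower bounds, respectively.

**Lemma 5.** *Let $\mathcal P$ be a program.*

1. *Every prime rule of $\mathcal P$ equals $\mathrm{can}(\rho(Q))$ for some maximal box $Q$ of $\mathcal P$.*
2. *If a maximal box $Q$ of $\mathcal P$ has a side $\{1\}$, then $\rho(Q)$ is a prime rule of $\mathcal P$.*

*Proof.* See Appendix A. ∎

### 3.2 Reconstructing Maximal Boxes

The classical bound rests on the fact that a prime implicate is determined by any minimal set of clauses that entails it (see [7]). We start from the same idea and find out which additional information is needed.

Replacing each rule by its canonical rule and deleting $\varepsilon$ preserves the prime rules, and it enlarges neither the program nor any head. In the definitions and lemmas of this subsection and the next, we therefore assume that $\mathcal P$ consists of $k\geq1$ canonical rules different from $\varepsilon$. Boxes of rules are labelled by their rule and by their kind, here or there, so there are at most $2k$ of them.

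**Definition 6 (Cover).** For every maximal box $Q$ of $\mathcal P$, fix an inclusion-minimal set $T$ of labelled boxes of rules of $\mathcal P$ whose union contains $Q$. We call $T$ the *cover* of $Q$ and put $M(x)=\bigcap_{C\in T}C(x)$. An atom $x$ is *passive* if $Q(x)\subseteq M(x)$, *forced* if $M(x)=\emptyset$, and *free* otherwise.

The cover determines which atoms are forced. It need not determine which atoms are free, and this is where the classical argument fails.

**Lemma 7.** *Let $Q$ be a maximal box with cover $T$.*

1. *If $x$ is passive, then $Q(x)=M(x)$.*
2. *If $x$ is forced, then $T$ leaves at most two possibilities for $Q(x)$.*
3. *If $x$ is free, then $Q(x)=[0,2]$. Every side at $x$ of a box in $T$ is $[0,1]$, $[1,2]$ or $[0,2]$, and the first two both occur.*

*In particular, if $x$ is free, then $M(x)=\{1\}$, the atom $x$ occurs in a positive head, and boxes in $T$ that belong to the same rule have the same side at $x$.*

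*Proof.* See Appendix A. ∎

Tarsi's Lemma [10] says that a minimally unsatisfiable set of clauses has fewer variables than clauses, and it extends to non-Boolean variables [11]. Applied to boxes, the argument bounds the number of non-passive atoms by $2k-1$. For free atoms it can be applied to whole rules, which gives the correct exponent.

**Lemma 8 (Related to Tarsi's Lemma).** *A maximal box has at most $2k-1$ forced atoms and at most $k-1$ free atoms.*

*Proof.* See Appendix A. ∎

These lemmas give a bound for all values of the parameters, and they locate the source of its dependence on the alphabet.

**Theorem 9.** *Let $\mathcal P$ be any program with at most $k$ rules, where $k\ge1$, and let $m$ be the number of atoms that occur in its positive heads. Then*
$$|\mathrm{prime}(\mathcal P)|\le16^k\sum_{j=0}^{k-1}\binom mj .$$
*If $\mathcal P$ is normal, then $|\mathrm{prime}(\mathcal P)|\le32^k$. In all cases, at most $16^k$ prime rules $r$ of $\mathcal P$ satisfy $H(r)^+\cap H(r)^-=\emptyset$.*

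*Proof.* See Appendix A. ∎

### 3.3 Spanning Trees

For fixed $k$, only boxes with exactly $k-1$ free atoms can contribute to the leading term. We describe them by means of a graph.

**Definition 10 (Rule Graph).** A *rule graph* of $\mathcal P$ has the rules of $\mathcal P$ as vertices. For each atom $x$, consider the pairs of rules $u,v$ such that
$$x\in H(u)^+\setminus H(u)^-\qquad\text{and}\qquad x\in\bigl(H(v)^-\setminus H(v)^+\bigr)\cup B(v)^+ .$$
If such pairs exist, choose one of them and add an edge labelled $x$, with *source* $u$ and *target* $v$.

A rule graph has at most $n$ edges. It has no loops, but it may have parallel edges. Spanning trees ignore directions, and $\tau(G)$ denotes their number in a multigraph $G$. The next lemma holds however the pairs are chosen.

**Lemma 11.** *Let $k\ge2$, let $G$ be a rule graph of $\mathcal P$, and let $Q$ be a maximal box with cover $T$ and $k-1$ free atoms.*

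1. *The cover contains exactly one box of each rule, and no atom is forced.*
2. *The free atoms label the edges of a spanning tree of $G$.*
3. *The cover contains the here-box of the source of every edge of $G$. If $\mathcal P$ is disjunctive, it also contains the there-box of the target of every edge.*

*Proof.* See Appendix A. ∎

Suppose that $b$ vertices have no outgoing edge. They form an independent set, and only at these vertices can the cover vary. So at most $2^b\tau(G)$ maximal boxes have $k-1$ free atoms. To bound this quantity, define
$$c_k=\max\frac{2^b}{a^ab^b},\qquad\qquad d_k=\max\frac1{a^ab^b},$$
where both maxima range over positive integers $a,b$ with $a+b=k$.

**Lemma 12.** *Let $G$ be a connected loopless multigraph with $k\ge2$ vertices and at most $n$ edges. If $G$ has an independent set of $b\ge0$ vertices, then $2^b\tau(G)\le c_kn^{k-1}$. If $G$ is bipartite, then $\tau(G)\le d_kn^{k-1}$.*

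*Proof.* See Appendix A. ∎

### 3.4 Programs with the Most Prime Rules

The constants in Lemma 12 come from complete bipartite graphs with equal edge multiplicities. We now turn these graphs into programs.

**Definition 13 (Bipartite Programs).** Let $a,b\ge1$ and $t\ge2$. For $1\le i\le a$ and $1\le j\le b$, take pairwise disjoint sets $X_{ij}$ of $t$ atoms each, and further distinct atoms $p_j,q_j$. Consider the rules
$$\begin{aligned}
f_i&:\quad X_{i1};\dots;X_{ib}\leftarrow.\\
g_j&:\quad \leftarrow X_{1j},\dots,X_{aj}.\\
g'_j&:\quad p_j;{\sim}X_{1j};\dots;{\sim}X_{aj}\leftarrow q_j.
\end{aligned}$$
The positive program $\mathcal D_{a,b,t}$ consists of all $f_i$ and $g_j$. The program $\mathcal P_{a,b,t}$ consists of all $f_i$ and $g'_j$.

Each spanning tree will give a prime rule. In the second program, the atoms $p_j,q_j$ make both boxes of $g'_j$ usable, which doubles the count once for every $j$.

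**Lemma 14.** *Put $N=a^{b-1}b^{a-1}t^{a+b-1}$. Over any alphabet that contains their atoms, $\mathcal D_{a,b,t}$ has at least $N$ prime rules and $\mathcal P_{a,b,t}$ has at least $2^bN$.*

*Proof.* See Appendix A. ∎

Let $\pi(n,k)$ be the maximum of $|\mathrm{prime}(\mathcal P)|$ over all programs with at most $k$ rules over $n$ atoms. Let $\pi_{\mathrm d}(n,k)$ be the same maximum over disjunctive programs. Our main result follows.

**Theorem 15.** *Let $k\ge2$ and $n\ge2k^2$, and put $E=16^k\sum_{j=0}^{k-2}\binom nj$. Then*
$$\begin{aligned}
c_k(n-k^2)^{k-1}&\le\pi(n,k)\le c_kn^{k-1}+E,\\
d_k(n-k^2)^{k-1}&\le\pi_{\mathrm d}(n,k)\le d_kn^{k-1}+E,
\end{aligned}$$
*and the second lower bound is achieved by a positive program. In particular, for every fixed $k\ge2$,*
$$\pi(n,k)=c_kn^{k-1}+O(n^{k-2}),\qquad\pi_{\mathrm d}(n,k)=d_kn^{k-1}+O(n^{k-2}).$$

*Proof.* See Appendix A. ∎

The inequality of arithmetic and geometric means gives $(1/a)^a(2/b)^b\le(3/k)^k$, with equality exactly when $b=2a$. Thus $c_k\le(3/k)^k$, with equality if $3$ divides $k$. Likewise $d_k\le(2/k)^k$, with equality if $k$ is even. For $k=2,\dots,6$, the leading terms of $\pi(n,k)$ are
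$$2n,\qquad n^2,\qquad\tfrac{8}{27}n^3,\qquad\tfrac2{27}n^4,\qquad\tfrac1{64}n^5 .$$

When $k$ grows with $n$, we still obtain the maximum up to a factor $2^{O(k)}$.

**Corollary 16.** *For all $k\ge2$ and $n\ge2(k-1)$,*
$$\left\lfloor\frac n{k-1}\right\rfloor^{k-1}\le\pi_{\mathrm d}(n,k)\le\pi(n,k)\le16^k\left(\frac{en}{k-1}\right)^{k-1}.$$

*Proof.* For the lower bound, use Lemma 14 with $a=1$, $b=k-1$ and $t=\lfloor n/(k-1)\rfloor$. For the upper bound, use Theorem 9 and the standard estimate $\sum_{j\le d}\binom nj\le(en/d)^d$ for $1\le d\le n$. ∎

## 4 Discussion

An operator that respects SMR-equivalence can be made to respect strong equivalence by first closing its input under consequence. Proposition 2 and Theorem 15 give the cost of writing this closure down. In the worst case, $k$ rules turn into about $c_kn^{k-1}$ rules, and no SMR-equivalent program is smaller. The same cost applies to any minimisation procedure that, following [4], lists all prime implicates before selecting among them.

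This cost is invisible in classical logic. In $\mathcal D_{a,b,t}$, two clauses that clash do so on at least two atoms, so every resolvent is a tautology. The classical prime implicates are therefore just the $a+b$ given clauses, while the number of prime rules is at least $t^{a+b-1}$.

Theorem 9 shows that growth with the alphabet needs two things. The program must have large positive heads, and its consequences must be allowed to contain both $p$ and ${\sim}p$ in the head. The second feature distinguishes canonical rules from rules in which every atom occurs at most once. For a fixed number of given rules, all but boundedly many prime rules have it, even when the program itself contains no negation.

We have not optimised the bases $16$ and $32$. The best base for normal programs remains open, as does the exact exponential growth rate of $\pi(n,k)$ when $k$ is proportional to $n$.

## A Proofs

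We write $y[x\mapsto v]$ for the point obtained from $y$ by giving the atom $x$ the value $v$.

**Proof of Proposition 2.** If $\mathcal P$ has no countermodel, then it has no prime rule, and both conditions say that $\mathcal Q$ contains only tautologies.

Otherwise, the minimal members of the finite family $\{\mathrm{mod}(r)\mid r\in\mathrm{Cn}(\mathcal P)\}$ are exactly the model sets of the prime rules. Suppose the family of $\mathcal Q$ has these minimal members. Then each of them is the model set of a rule of $\mathcal Q$. Also, the model set of every rule of $\mathcal Q$ contains one of them, so $\mathcal Q\subseteq\mathrm{Cn}(\mathcal P)$. Conversely, if a subfamily of a finite family contains all its minimal members, then the two families have the same minimal members. ∎

**Proof of Lemma 4.** 1. Condition (C1) with the first alternative of (C2) describes $\mathrm{tb}(r)$. With the second alternative it describes $\mathrm{hb}(r)$. The former description depends only on $J$, and the two coincide when $I=J$.

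2. Suppose a box $Q\subseteq\mathrm{cm}(r)$ contains points $y\notin\mathrm{hb}(r)$ and $z\notin\mathrm{tb}(r)$. Then $y\in\mathrm{tb}(r)\setminus\mathrm{hb}(r)$, so the table shows that $y(q)=1$ for some $q\in B(r)^+$. Similarly, $z(p)=1$ for some $p\in H(r)^+$. The point $y[p\mapsto1]$ lies in $Q$. Its value at $q$ excludes it from $\mathrm{hb}(r)$, and its value at $p$ excludes it from $\mathrm{tb}(r)$. This is a contradiction. ∎

**Proof of Lemma 5.** By Lemma 4, every box $Q$ satisfies
$$\mathrm{cm}(\rho(Q))=Q\cup\{\langle I,J\rangle\mid\langle J,J\rangle\in Q\},$$
and this set is monotone in $Q$. By (C1) and (C2), if $\langle J,J\rangle\in\mathrm{cm}(\mathcal P)$, then $\langle I,J\rangle\in\mathrm{cm}(\mathcal P)$ for all $I\subseteq J$. Hence $\rho(Q)$ is a consequence of $\mathcal P$ whenever $Q\subseteq\mathrm{cm}(\mathcal P)$.

1. Let $r$ be prime, and extend $\mathrm{hb}(r)$ to a maximal box $Q$. Then $\mathrm{cm}(r)\subseteq\mathrm{cm}(\rho(Q))\subseteq\mathrm{cm}(\mathcal P)$. Since $r$ is prime, the first inclusion is an equality. So $r=\mathrm{can}(\rho(Q))$.

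2. The consequence $\rho(Q)$ is fundamental and has a nonempty positive head, so it is canonical and differs from $\varepsilon$. Let $r'$ be a canonical consequence with $\mathrm{cm}(r')\supseteq\mathrm{cm}(\rho(Q))$. It has a countermodel, so it is fundamental. By Lemma 4, $Q$ is contained in $\mathrm{hb}(r')$ or in $\mathrm{tb}(r')$, and by maximality it equals that box. No there-box has a side $\{1\}$. Thus $Q=\mathrm{hb}(r')$ and $r'=\rho(Q)$. ∎

**Proof of Lemma 7.** Since $T$ is minimal, each $C\in T$ has a *private point*: a point of $Q\cap C$ that lies in no other member of $T$. In particular, $C(x)$ meets $Q(x)$ for every $x$.

1. Changing the value at $x$ within $M(x)$ does not affect membership in any box of $T$. So replacing $Q(x)$ by the interval $M(x)\supseteq Q(x)$ gives a box that is still contained in the union of $T$. Maximality yields $Q(x)=M(x)$.

2. The side $Q(x)$ meets every $C(x)$. It is not a singleton, because $M(x)=\emptyset$. An interval that meets both $[0,1]$ and $[1,2]$ contains $1$. So at most one of these two intervals meets every $C(x)$. The only other possibility for $Q(x)$ is $[0,2]$.

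3. Since $x$ is not passive, some $C\in T$ satisfies $Q(x)\not\subseteq C(x)$. Consider any such $C$, a value $v\in Q(x)\setminus C(x)$ and a private point $y$ of $C$. The point $y[x\mapsto v]$ lies in some $C'\in T$ other than $C$. As $y\notin C'$, we obtain
$$y(x)\in C(x)\setminus C'(x),\qquad v\in C'(x)\setminus C(x).$$
Thus $C(x)$ and $C'(x)$ are incomparable. They intersect, because $M(x)\ne\emptyset$. So they are $[0,1]$ and $[1,2]$ in some order, and $\{y(x),v\}=\{0,2\}$. It follows that $Q(x)=[0,2]$. The argument therefore applies to every $C\in T$ with $C(x)\ne[0,2]$, which proves part 3.

For the final assertions, note that the side $[0,1]$ only arises from a positive head. Also, whenever the two entries in a row of the table differ, one of them is a singleton, and singletons are excluded by part 3. ∎

The next lemma adapts the matching argument of [10].

**Lemma 17.** *Let $Q$ be a maximal box with cover $T$, and let $Z$ be a nonempty set of non-passive atoms. Partition $T$ into groups so that boxes in the same group have equal sides at every atom of $Z$. Say that a group restricts $x\in Z$ if its side at $x$ does not contain $Q(x)$. Then more than $|Z|$ groups restrict some atom of $Z$.*

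*Proof.* For $Y\subseteq Z$, let $\Gamma(Y)$ be the set of groups that restrict an atom of $Y$. If the claim fails, choose a minimal nonempty $Y\subseteq Z$ with $|\Gamma(Y)|\le|Y|$.

Suppose the groups in some $F\subseteq\Gamma(Y)$ together restrict fewer than $|F|$ atoms of $Y$. The remaining atoms form a proper subset $Y'$ of $Y$ with
$$|\Gamma(Y')|\le|Y|-|F|<|Y'| .$$
Then $Y'$ is nonempty, contrary to the choice of $Y$. So by Hall's theorem, we can assign to each group in $\Gamma(Y)$ a distinct atom of $Y$ that it restricts.

Take any $y\in Q$. Change the value of each assigned atom $x$ to a value of $Q(x)$ outside the side of its group. The new point lies in $Q$, and hence in some $C\in T$ whose group is not in $\Gamma(Y)$. Since $C(x)\supseteq Q(x)$ for all $x\in Y$, we also have $y\in C$.

Thus the groups outside $\Gamma(Y)$ already cover $Q$. But $\Gamma(Y)\ne\emptyset$, since the atoms of $Y$ are not passive. This contradicts the minimality of $T$. ∎

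**Proof of Lemma 8.** If there are forced atoms, apply Lemma 17 to them, with each of the at most $2k$ boxes in its own group. If there are free atoms, apply it to them, with the boxes grouped by rule. Lemma 7 permits this grouping, and it has at most $k$ groups. ∎

**Proof of Theorem 9.** We may assume that the rules are canonical and different from $\varepsilon$. By Lemma 7, a maximal box is determined by its cover, its set of free atoms and its sides at the forced atoms. There are at most $4^k$ covers. By Lemmas 7 and 8, each cover allows at most $2^{2k-1}$ choices of sides at the forced atoms. Free atoms occur in positive heads. Hence
$$\text{at most }16^k\binom mj\text{ maximal boxes have exactly }j\text{ free atoms.}\tag{1}$$
Summing over $j\le k-1$ and using Lemma 5 gives the first bound. For a normal program we have $m\le k$, so the sum of binomial coefficients is at most $2^k$.

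Now let $r=\mathrm{can}(\rho(Q))$ be a prime rule with disjoint heads, where $Q$ is a maximal box. Then $Q$ has no side $\{1\}$, since otherwise $\rho(Q)$ would be canonical with intersecting heads. By Lemma 7, the free atoms of $Q$ are then exactly those with $M(x)=\{1\}$. They are determined by the cover, so there are at most $4^k2^{2k-1}\le16^k$ such boxes. ∎

For Lemma 11 we use two published facts about a minimally unsatisfiable family of $k$ Boolean clauses.

- (F1) It has at most $k-1$ variables [10].
- (F2) If it has exactly $k-1\ge1$ variables, then some variable occurs exactly once positively and exactly once negatively [12]. See also [13, Sect. 1.3.2].

The following is a form of the known tree structure of the families in (F2).

**Lemma 18 (Consequence of [12]).** *Let $F$ be a minimally unsatisfiable family of $k$ clauses with $k-1$ variables. For each variable, choose an edge that joins a clause containing it positively to a clause containing it negatively. These edges form a spanning tree on $F$.*

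*Proof.* We use induction on $k$, the case $k=1$ being trivial. Take a variable $x$ as in (F2), occurring in clauses $K$ and $K'$. Obtain $F'$ by replacing these two clauses by their resolvent $R$ on $x$.

For every $F_0\subseteq F\setminus\{K,K'\}$, the families $F_0\cup\{K,K'\}$ and $F_0\cup\{R\}$ are equisatisfiable, because $x$ does not occur in $F_0$. Also, $F\setminus\{K,K'\}$ is satisfiable. Hence $F'$ is minimally unsatisfiable, and in particular $R$ is not a tautology. The family $F'$ has $k-1$ clauses and $k-2$ variables.

The edge of $x$ joins $K$ and $K'$. Contracting it gives an admissible choice of edges for $F'$, which is a spanning tree by induction. So the original edges form a spanning tree as well. ∎

**Proof of Lemma 11.** Let $Z$ be the set of free atoms. Lemma 17, with boxes grouped by rule, shows that each of the $k$ rules has a box in $T$. For a rule $r$, define a clause $K_r$ over $Z$. It contains $x$ if the boxes of $r$ in $T$ have side $[0,1]$ at $x$, and it contains $\neg x$ if they have side $[1,2]$.

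Read $2$ as true and $0$ as false. An assignment $\alpha\colon Z\to\{0,2\}$ then falsifies $K_r$ exactly when all its values lie in the corresponding sides of these boxes. Every $\alpha$ extends to a point of $Q$, so the indexed family $F=(K_r)_{r\in\mathcal P}$ is unsatisfiable.

By Lemma 17, the variables of any nonempty $Y\subseteq Z$ occur in more than $|Y|$ clauses. Suppose $F$ had a minimally unsatisfiable subfamily of $l<k$ clauses. By (F1), at least $(k-1)-(l-1)=k-l$ variables would be absent from it. These variables would occur in at most $k-l$ clauses, which is impossible. So $F$ is minimally unsatisfiable, with $k$ clauses and $k-1$ variables.

1. For each rule $r$, choose an assignment $\alpha_r$ that falsifies $K_r$ and no other clause. The points of $Q$ that extend $\alpha_r$ form a box, which is covered by the boxes of $r$ in $T$. By Lemma 4, a single one of them, say $C_r$, contains it. Hence $C_r(x)\supseteq Q(x)$ for all $x\notin Z$.

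   A point of $Q$ that lies in any box of $r$ in $T$ now lies in $C_r$, since the sides on $Z$ agree. By minimality, $T=\{C_r\mid r\in\mathcal P\}$. It follows that every atom outside $Z$ is passive.

2. For $x\in Z$, both sides $[0,1]$ and $[1,2]$ occur in $T$. By the table, $x$ therefore labels an edge of $G$, say with source $u$ and target $v$. The side $C_u(x)$ is $[0,1]$ or $\{0\}$, and $C_v(x)$ is $[1,2]$ or $\{2\}$. Lemma 7 excludes the singletons. So $x\in K_u$ and $\neg x\in K_v$, and Lemma 18 applies.

3. Let $x$ label any edge of $G$, with source $u$ and target $v$. Then $C_u(x)\subseteq[0,1]$ and $C_v(x)\subseteq[1,2]$. Since $x$ is not forced, both sides contain $1$. The there-box of $u$ has side $\{0\}$ at $x$, so $C_u$ is the here-box. If $\mathcal P$ is disjunctive, then $x\in B(v)^+$. The here-box of $v$ then has side $\{2\}$ at $x$, so $C_v$ is the there-box. ∎

**Proof of Lemma 12.** We eliminate the independent set and then apply the eigenvalue argument of Grimmett [14].

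Let $V$ be the independent set, and let $U$ be its complement, of size $a=k-b\ge1$. Suppose $e_1$ edges join $U$ to $V$ and $e_2$ edges lie inside $U$. Factors with exponent $b=0$ are read as $1$. The inequality of means gives $\prod_{v\in V}\deg v\le(e_1/b)^b$.

If $a=1$, then $\tau(G)=\prod_{v\in V}\deg v\le n^{k-1}/b^b$, which implies both bounds. So assume $a\ge2$.

Let $L$ be the Laplacian matrix of $G$. Its block $L_{VV}$ is diagonal, with the degrees as entries. The Schur complement $S=L_{UU}-L_{UV}L_{VV}^{-1}L_{VU}$ is positive semidefinite and has zero row sums. Let its eigenvalues be $0,\lambda_1,\dots,\lambda_{a-1}$. Each principal minor of $S$ of order $a-1$ equals $\lambda_1\cdots\lambda_{a-1}/a$. The matrix-tree theorem, with a vertex of $U$ deleted, gives
$$\tau(G)=\frac{\lambda_1\cdots\lambda_{a-1}}a\prod_{v\in V}\deg v .$$
Write $w_{uv}$ for the number of edges between $u$ and $v$. By the Cauchy–Schwarz inequality,
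$$\operatorname{tr}S=2e_2+e_1-\sum_{v\in V}\frac{\sum_{u\in U}w_{uv}^2}{\deg v}\le2e_2+e_1-\frac{e_1}a .$$
Applying the inequality of means to the eigenvalues, we obtain
$$\tau(G)\le\frac1a\left(\frac{e_1}b\right)^b\left(\frac{2e_2}{a-1}+\frac{e_1}a\right)^{a-1}.\tag{2}$$
If $G$ is bipartite, take $U$ and $V$ to be its two classes. Then $e_2=0$, and (2) gives $\tau(G)\le n^{k-1}/(a^ab^b)\le d_kn^{k-1}$.

For the general bound, put $s=(a+1)e_1/(an)$, so that $0\le s\le(a+1)/a$. Since $e_2\le n-e_1$, inequality (2) yields
$$\frac{2^b\tau(G)}{n^{k-1}}\le\frac1a\left(\frac{2a}{a+1}\right)^b\left(\frac sb\right)^b\left(\frac{2-s}{a-1}\right)^{a-1}.\tag{3}$$
For real $s$ between $0$ and $2$, the right-hand side increases up to $s^*=2b/(k-1)$ and decreases afterwards. We distinguish two cases.

a) Suppose $b\ge a+1$. This condition is equivalent to $s^*\ge(a+1)/a$. So the right-hand side of (3) is at most its value at $s=(a+1)/a$, which is $2^b/(a^ab^b)\le c_k$.

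b) Suppose $b\le a$. The right-hand side of (3) is at most its value at $s^*$. This value is $\eta(a)$, where
$$\eta(i)=\frac1i\left(\frac{2i}{i+1}\right)^{k-i}\left(\frac2{k-1}\right)^{k-1}.$$
For $i\ge2$ with $k/2\le i\le k$, we have
$$\frac{\eta(i)}{\eta(i-1)}=\frac12\left(\frac{i^2}{i^2-1}\right)^{k-i}\le\frac12\exp\left(\frac i{i^2-1}\right)\le\frac12e^{2/3}<1 .$$
Hence $\eta(a)\le\eta(l)$ for $l=\lfloor k/2\rfloor$, and it remains to show that $\eta(l)\le c_k$.

If $k=2l+1$, then $\eta(l)=2^{l+1}/\bigl(l^l(l+1)^{l+1}\bigr)\le c_k$. If $k=2$, then $\eta(1)=2=c_2$. If $k=2l$ with $l\ge2$, then
$$\eta(l)=\frac{2^{l+1}}{(l-1)^{l-1}(l+1)^{l+1}}\cdot\frac{l+1}{2l-1}\cdot\left(\frac{l(l-1)}{(l-\frac12)^2}\right)^{l-1}.$$
The first factor is at most $c_k$, and the other two are at most $1$. ∎

**Proof of Lemma 14.** We treat $\mathcal P_{a,b,t}$ first. Regard each atom of $X_{ij}$ as an edge between $f_i$ and $g'_j$. The complete bipartite graph $K_{a,b}$ has $a^{b-1}b^{a-1}$ spanning trees, so this multigraph has $N$ of them.

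A point is a countermodel of $f_i$ exactly when no edge at $f_i$ has value $2$. It is a countermodel of $g'_j$ exactly when no edge at $g'_j$ has value $0$ and its pair of values at $(p_j,q_j)$ lies in
$$W=\{(0,1),(0,2),(1,2)\}.$$
Thus an edge with value $2$ satisfies its endpoint $f_i$, an edge with value $0$ satisfies its endpoint $g'_j$, and an edge with value $1$ helps neither. The set $W$ contains two maximal products of intervals, namely $[0,1]\times\{2\}$ and $\{0\}\times[1,2]$.

Choose a spanning tree and, for each $j$, one of these two products. Define a box $Q$ with:

- side $[0,2]$ at the edges of the tree and at atoms that do not occur in the program;
- side $\{1\}$ at all other edges;
- the chosen product at each pair $(p_j,q_j)$.

These choices give $2^bN$ distinct boxes. Each has a side $\{1\}$, since $t\ge2$ and a tree contains at most one edge from each $X_{ij}$. By Lemma 5 and the injectivity of $\rho$, it suffices to show that each of them is a maximal box.

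*Containment.* At a point of $Q$, a rule can only be satisfied through an edge of the tree. Each of the $a+b-1$ tree edges satisfies at most one of the $a+b$ rules. So the point is a countermodel of the program.

*Maximality.* Let $Q'$ be a box that properly contains $Q$. It has a larger side at an edge outside the tree, or at some $p_j$ or $q_j$. In the first case, $Q'$ allows the value $0$ or $2$ at that edge. In the second case, it allows a pair outside $W$ at $(p_j,q_j)$. Either way, we can satisfy one rule $r$ within $Q'$ without fixing any tree edge.

Root the tree at $r$, and satisfy every other rule through the edge to its parent. Give the remaining atoms arbitrary values in their sides of $Q'$. The result is an SE-model of the program that lies in $Q'$. Hence $Q$ is maximal.

For $\mathcal D_{a,b,t}$, a point is a countermodel of $g_j$ exactly when no edge at $g_j$ has value $0$. The same argument, without the atoms $p_j,q_j$, gives $N$ prime rules. ∎

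**Proof of Theorem 15.** For the upper bounds, we may assume that the rules of $\mathcal P$ are canonical and different from $\varepsilon$. By Lemma 5, it suffices to count maximal boxes. By (1), at most $E$ of them have fewer than $k-1$ free atoms. If there are no others, we are done.

Otherwise, by Lemma 8, the program has exactly $k$ rules and the remaining boxes have exactly $k-1$ free atoms. Fix a rule graph $G$, which is connected by Lemma 11. By Lemmas 7 and 11, each remaining box is determined by its cover and a spanning tree of $G$.

Let $b$ be the number of vertices with no outgoing edge. These vertices form an independent set, and Lemma 11 leaves at most $2^b$ possible covers. So by Lemma 12, the number of remaining boxes is at most $2^b\tau(G)\le c_kn^{k-1}$.

Suppose now that $\mathcal P$ is disjunctive. The cover of a remaining box contains exactly one box of each rule, namely the here-box at every source and the there-box at every target. Thus no vertex is both a source and a target, and by connectedness every vertex is one of the two. So $G$ is bipartite and only one cover is possible. The number of remaining boxes is then at most $\tau(G)\le d_kn^{k-1}$.

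For the lower bounds, choose $a,b$ that attain the maximum defining $c_k$, and put $t=\lfloor(n-2b)/(ab)\rfloor$. We have $2b(a+1)\le2k^2\le n$ and $b(a+2)\le k^2$. These inequalities give $t\ge2$ and $t\ge(n-k^2)/(ab)$. The program $\mathcal P_{a,b,t}$ has $k$ rules and at most $n$ atoms. By Lemma 14, its number of prime rules is at least
$$2^ba^{b-1}b^{a-1}\left(\frac{n-k^2}{ab}\right)^{k-1}=c_k(n-k^2)^{k-1}.$$
The same calculation for the positive program $\mathcal D_{a,b,t}$, with $a,b$ attaining $d_k$, gives $d_k(n-k^2)^{k-1}$. ∎
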